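# Limits to Reducing the Chvátal Rank through Extended Formulations

Claude

*Autonomous unpublished manuscript*

Cornuéjols and Patil showed that every rational polyhedron has a compact extended formulation whose Chvátal rank is polynomial in the input size $L$. We prove that for some polytopes no compact formulation has rank much smaller than $L$. These polytopes have $(\log L)^{O(1)}$ variables and inequalities, and split rank $(\log L)^{O(1)}$. Yet every polynomial-size formulation whose integer hull projects onto theirs has Chvátal rank at least $L/(\log L)^{O(1)}$. Hence no bound polynomial in the number of variables and constraints alone is possible. We also give polytopes with at most $n$ variables and inequalities, and integer data of absolute value at most 2, for which every such formulation has rank at least $n^2/(\log n)^{O(1)}$. The proofs use no complexity assumption.

Key words: Chvátal rank, extended formulation, binarization, split rank, lower bounds

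---

## 1. Introduction

The *Chvátal closure* of a rational polyhedron $Q$ is obtained by imposing $g\ge 0$ for every affine function $g$ with integer coefficients that satisfies $g>-1$ on $Q$. We write $Q^{(t)}$ for the result of $t$ such rounds. The *Chvátal rank* is the least $t$ for which $Q^{(t)}$ is the integer hull $Q_I$. Let $P$ be given by $m$ inequalities in $n$ variables, with integer data of absolute value at most $\theta$. Its rank can grow linearly in $\theta$ already for $n=2$ (Chvátal 1973). Cornuéjols and Patil (2024) removed this exponential dependence on the input size $L$ by adding $N=O(n^2\log(n\theta))$ binary variables. Their formulation has rank $O(N^2\log N)$ by a theorem of Eisenbrand and Schulz (2003), and $O(N^2)$ by its recent improvement due to Del Pia (2026).

This bound still depends on the size of the numbers. Binary expansion is only one way to add integer variables, so one may ask whether a better choice gives a rank polynomial in $n$ and $m$ alone. We show that no choice does. A *lift* of $P$ is a rational polyhedron $Q$, in the variables $x$ of $P$ and any additional integer variables, such that $\operatorname{proj}_xQ_I=P_I$. Its *size* is the number of variables plus the number of inequalities, and its coefficients are unrestricted. Its *projected rank* is the least $t$ with $\operatorname{proj}_xQ^{(t)}=P_I$, which is at most its Chvátal rank. For an absolute constant $C$, and whenever $s\ge4$, $\theta\ge2$, $n\ge(\log s)^C$ and $n\log\theta\le s$, we construct a polytope with at most $n$ variables and $n$ inequalities whose lifts of size at most $s$ all have projected rank at least
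$$\frac{n^2\log\theta}{(\log s)^C}.$$
Up to a factor polylogarithmic in $s$, this is the number $N$ above.

Earlier lower bounds on the Chvátal rank, such as those of Chvátal et al. (1989) and Rothvoß and Sanità (2013), concern a given formulation. Bounds that hold for all formulations are known for rank zero (Fiorini et al. 2015) and for the number of integer variables (Cevallos et al. 2018, Schade et al. 2023). Split cuts in extended formulations were studied by Bodur et al. (2017) and Dash et al. (2018), and Bhardwaj and Narayanan (2026) proved that the split rank of a pure integer program is polynomial in $L$ without any lifting. Our bound cannot be derived from a bound on split rank or on the number of integer variables, because both are polylogarithmic for our examples with few variables.

The proof has two parts. First, a lift of small rank separates each face of $P_I$ from the other vertices by an affine function of moderate magnitude. Second, for our polytopes every small lift has a face for which such a function must double many times. Doubling arguments of this kind were used by Beigel (1994) and Podolskii (2009) to bound the weights of polynomial threshold functions. To pass from arbitrary lifts to polynomials we use an indexing construction, as in Sherstov (2011), Chan et al. (2016) and Göös et al. (2020), together with outlier removal in the style of Dunagan and Vempala (2004). Section 2 describes the polytopes, Section 3 proves the bound, and Section 4 specializes it to few variables and to small coefficients. Throughout, $\log$ denotes the logarithm to base 2.

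## 2. A Hard Polytope and a Motivating Example

Consider the equation $\sum_{a=0}^K(-2)^aw_a=0$ in nonnegative integers. Each vector $2\mathbf e_a+\mathbf e_{a+1}$ solves it. A linear function $h$ that vanishes on the solutions therefore satisfies $h(\mathbf e_{a+1})=-2h(\mathbf e_a)$, and so $|h(\mathbf e_K)|=2^K|h(\mathbf e_0)|$. A lift can break this one chain by introducing variables for the carries. We will build a polytope with so many shifted and relabeled chains that no small lift breaks all of them.

Fix an integer $s$ and let $\lambda=\lceil\log s\rceil$. We assume that $\lambda$ exceeds a suitable absolute constant, and use the resulting inequalities between parameters without further comment. Put
$$\rho=\lambda^3,\qquad R=2\rho+3\lambda,\qquad H=\lambda^5,\qquad T=\lambda^{15},\qquad W=3T+1 .$$
There are $R$ *blocks*. Each block has *levels* $0,\dots,H$, and each level has $W$ *positions*. The total number of positions is $B=R(H+1)W$, so $\lambda^{23}\le B\le\lambda^{24}$. Position $i$ lies in block $j(i)$ at level $a(i)$. Let $q=B^{28}$, let $K$ be a power of two with
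$$B^2\le K\le s^2, \tag{1}$$
and define
$$\mathcal K=\{0,\dots,16K-1\}^R,\qquad X=\mathcal K\times\{1,\dots,q\}^B .$$

A *labeling* $\omega$ consists of a map $\omega_i:\{1,\dots,q\}\to\{0,1\}$ for each position $i$. We write $\omega(\xi)=(\omega_i(\xi_i))_i\in\{0,1\}^B$. For a *shift* $r\in\mathbb Z^R$, a vector $k\in\mathcal K$ and $z\in\{0,1\}^B$, let
$$\ell_r(k,z)=\sum_{i=1}^B(-2)^{k_{j(i)}-r_{j(i)}+a(i)}\,z_i .$$
We call $k_j-r_j$ the *scale* of block $j$, and the exponent attached to $z_i$ the *scale* of position $i$. Finally, let
$$F(\omega,r)=\{(k,\xi)\in X:\ \ell_r(k,\omega(\xi))=0\}.$$
The next lemma realizes all these sets as faces of one integer hull.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\theta\ge2$, let $\gamma$ be the largest power of two not exceeding $\log\theta$, and let $\nu$ be a power of two such that $K=\nu^2\gamma/32$ satisfies (1). There is a polytope $P$ with at most $\lambda^{C_0}\nu$ variables, at most $\lambda^{C_0}\nu$ inequalities, and integer data of absolute value at most $\theta$, such that:*

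*(a) the integer points of $P$ are distinct vertices $x(k,\xi)$, one for each $(k,\xi)\in X$;*

*(b) for all $\omega$ and $r$, some linear function $\varphi$ satisfies $\varphi(x(k,\xi))=\ell_r(k,\omega(\xi))^2$ on $X$;*

*(c) there is a set of at most $\lambda^{C_0}$ variables, each restricted to $[0,1]$, such that every point of $P$ at which they are integral is an integer point.*

*Proof.* All variables are nonnegative. The following *control variables* are also at most 1.

- The binary digits of each $k_j$.
- Indicators $u_{iv}$ of the events $\xi_i=v$, with $\sum_vu_{iv}=1$.
- For any two indicators $u,u'$, possibly equal, their product $\varepsilon$, with $\varepsilon\le u$, $\varepsilon\le u'$ and $\varepsilon\ge u+u'-1$.
- For any two blocks $j,j'$, possibly equal, the binary digits and carries of $k_j+k_{j'}$, with the usual equations for binary addition.

Their feasible 0-1 values correspond bijectively to the elements of $X$.

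Fix a product $\varepsilon=u_{iv}u_{i'v'}$. Let $E=k_{j(i)}+k_{j(i')}<32K$ have digits $E_0,E_1,\dots$. We add variables that make $\varepsilon(-2)^E$ a linear function. Put $2^\mu=\nu\gamma$ and $M=2^{\nu\gamma}$. Multiplication by a power of two not exceeding $M$ can be expressed by at most $\nu$ new variables and equations, each of which multiplies by a power of two not exceeding $2^\gamma\le\theta$. All large coefficients in the constraints below are expressed in this way.

Let $y_0=\varepsilon$, and for $p=1,\dots,\mu-1$ impose
$$|y_p-y_{p-1}|\le ME_p,\qquad |y_p-2^{2^p}y_{p-1}|\le M(1-E_p).$$
For 0-1 control variables this system has a unique solution, and $y_{\mu-1}=\varepsilon2^{E'}$ with $E'=\sum_{p=1}^{\mu-1}2^pE_p$.

Call the remaining digits *address digits*. Introduce a variable $x_\alpha$ for each of the $2\nu$ integers $0\le\alpha<32K$ whose digits $1,\dots,\mu-1$ vanish. Impose $\sum_\alpha x_\alpha=y_{\mu-1}$ and, for each address digit $p$,
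$$\sum_{\alpha:\,\alpha_p=1}x_\alpha\le ME_p,\qquad \sum_{\alpha:\,\alpha_p=0}x_\alpha\le M(1-E_p).$$
For 0-1 control variables, the unique solution has $x_{E-E'}=\varepsilon2^{E'}$ and all other $x_\alpha$ equal to zero. Since $E'$ is even, $\sum_\alpha(-2)^\alpha x_\alpha=\varepsilon(-2)^E$.

There are at most $(Bq)^2$ products, and each needs $O(\lambda\nu)$ variables and inequalities. All variables are bounded. Fixing the control variables at feasible 0-1 values defines a face of $P$ that consists of one integer point, which proves (a) and (c). For (b), substitute $z_i=\sum_v\omega_i(v)u_{iv}$ and expand the square. The result is a linear combination of the quantities $\varepsilon(-2)^E$. $\square$

## 3. A Lower Bound on the Chvátal Rank of Every Small Lift

We first convert a bound on the rank into a separating function. As in Chvátal et al. (1989), we exhibit points that survive successive closures.

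**Lemma 2.** *Let $Q=\{y\in\mathbb R^d:Ay\le b\}$ be rational, let $Y\subseteq Q\cap\mathbb Z^d$ be finite, and let $\varphi$ be an affine function that is nonnegative on $Q^{(t)}$. Suppose that $F=\{y\in Y:\varphi(y)=0\}$ is nonempty, and let $\Lambda\ge(4d+4)^t$. Then there are an affine function $h$, a vector $\pi\ge0$ and a number $\pi_0\ge0$ such that*
$$h\le0\text{ on }F,\qquad h\ge1\text{ on }Y\setminus F,\qquad h(y)+\Lambda=\pi_0+\pi(b-Ay)\ \text{ for all }y .$$

*Proof.* Let $D=d+1$. Call $p$ a *spike of weight $\mu$* if
$$p=\sum_{y\in F}\alpha_yy-\sum_{y\in Y\setminus F}\beta_yy,\qquad \alpha,\beta\ge0,\qquad \sum\beta_y=\mu,\qquad\sum\alpha_y=1+\mu .$$
We claim that if $Q^{(i)}$ contains a spike $p$ of weight $\mu\ge4D$, then $Q^{(i+1)}$ contains a spike of weight at least $\mu/(4D)$.

By Carathéodory's theorem we may assume that at most $D$ of the $\beta_y$ are nonzero. Choose $a_1,\dots,a_D\in F$, possibly with repetitions, that affinely span $F$. Let
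$$p'=\frac1\gamma\Big(p+\sum_{j=1}^Da_j+\sum_{y:\,\beta_y<1}\beta_yy\Big),\qquad \gamma=1+D+\sum_{y:\,\beta_y<1}\beta_y\le3D .$$
Then $p'\in Q^{(i)}$ by convexity. It is a spike of weight at least $(\mu-D)/(3D)\ge\mu/(4D)$, and its negative part uses only points with $\beta_y\ge1$.

Let $g$ be an affine function with integer coefficients and $g>-1$ on $Q^{(i)}$. Its values on $Y$ are nonnegative integers. If $g(a_j)\ge1$ for some $j$, then $g(p')>0$. Otherwise $g$ vanishes on $F$, so $\sum\beta_yg(y)=-g(p)<1$. In that case $g(y)=0$ whenever $\beta_y\ge1$, and hence $g(p')=0$. This proves the claim.

A spike of positive weight has $\varphi<0$, so it is not in $Q^{(t)}$. By the claim, all spikes in $Q$ have weight less than $\Lambda$. Maximizing the weight of a spike in $Q$ is a linear program in $(\alpha,\beta)$, and it is feasible since $F\neq\emptyset$. Its dual provides $\pi\ge0$ and $v\in\mathbb R$ with $\pi b+v\le\Lambda$ such that $h(y)=-\pi Ay-v$ is at most 0 on $F$ and at least 1 on $Y\setminus F$. Take $\pi_0=\Lambda-\pi b-v$. $\square$

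Every vector space of functions on a finite set has a *bounded basis*: a basis $f_1,f_2,\dots$ with $|f_i|\le1$ in which the coefficients of each $f$ are at most $\max|f|$ in absolute value. To find one, choose as many points as the dimension so that the evaluation determinant has maximum absolute value. Take the basis dual to these evaluations and apply Cramer's rule.

The next lemma is a form of outlier removal for many partitions at once. We write $\mathbb E_Z$ for the average over $Z$, and $\mathbf 1_G$ for the indicator function of $G$.

**Lemma 3.** *Let $\mathcal X$ be a finite set, $\Omega\subseteq\mathcal X$ and $U\ge1$. For $i=1,\dots,\Delta$, let $\Pi_i$ be a partition of $\mathcal X$, and let $V_i$ be a space of functions on $\mathcal X$ of dimension at most $s$. Put $\beta=8\Delta s\ln(1+s^2U^4)$. There is a set $G\subseteq\Omega$ with $|\Omega\setminus G|\le|\mathcal X|/8$ such that*
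$$\max_Z\,f^2\mathbf 1_G\le\beta\big(\mathbb E_Z[f^2\mathbf 1_G]+U^{-2}\big) \tag{2}$$
*for every $i$, every $Z\in\Pi_i$, and every $f\in V_i$ with $|f|\le U$ on $\Omega$.*

*Proof.* For each $i$, evaluate a bounded basis of $V_i|_\Omega$ at $x\in\Omega$, and pad with zeros to get a vector $v_{i,x}\in[-1,1]^s$. Let $\eta=1/(sU^4)$ and
$$M_{i,Z}=\eta I+\frac1{|Z|}\sum_{x\in G\cap Z}v_{i,x}v_{i,x}^{\mathsf T}.$$
Start with $G=\Omega$. While there are $i$, $Z\in\Pi_i$ and $x\in G\cap Z$ with $v_{i,x}^{\mathsf T}M_{i,Z}^{-1}v_{i,x}>\beta$, delete $x$ from $G$.

A deletion multiplies $\det M_{i,Z}$ by less than $1-\beta/|Z|$ and increases no other determinant. It therefore lowers $\sum_{i,Z}|Z|\ln\det M_{i,Z}$ by at least $\beta$. All eigenvalues stay in $[\eta,\eta+s]$, so the total decrease is at most $\Delta|\mathcal X|s\ln(1+s/\eta)=\beta|\mathcal X|/8$. Thus at most $|\mathcal X|/8$ points are deleted.

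Now write $f(x)=c^{\mathsf T}v_{i,x}$ with $\|c\|_2^2\le sU^2$. For $x\in G\cap Z$, the Cauchy–Schwarz inequality gives $f(x)^2\le\beta\,c^{\mathsf T}M_{i,Z}c$, which implies (2). $\square$

For the next two lemmas, fix a polytope $P$ from Lemma 1 and a lift $Q\subseteq\mathbb R^d$ of size at most $s$. Note that $d+1\le s$. Each $x(k,\xi)$ is a vertex of $P_I$, so it is the projection of an integer point $y(k,\xi)\in Q$. Through these points we regard affine functions on $\mathbb R^d$ as functions on $X$. They form a space $V$ of dimension at most $s$ that contains the constants.

For each inequality $e$ of $Q$, let $X_e$ consist of $\lceil|X|/(4s)\rceil$ points of $X$ at which its slack is largest. Let $\Omega=X\setminus\bigcup_eX_e$, so that $|\Omega|\ge5|X|/8$.

For a set $I$ of blocks, an *$I$-cell* is a subset of $X$ obtained by fixing $k$ and all $\xi_i$ with $j(i)\notin I$. A *fiber* is obtained by fixing only $k$. Put $U=2^K$. Apply Lemma 3 to $\Omega$, with the space $V$ and the partitions into $I$-cells for all $|I|\le3\lambda$. This gives a set $G\subseteq\Omega$ with $|G|\ge|X|/2$. There are at most $(R+1)^{3\lambda}$ partitions, so by (1) the constant $\beta_1$ in (2) satisfies
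$$2s\beta_1\le 64(R+1)^{3\lambda}s^4\le B^\lambda . \tag{3}$$
Let $\mathcal K_0$ be the set of $k$ in whose fiber $G$ has density at least $1/4$. Then $|\mathcal K_0|\ge|\mathcal K|/3$.

None of these sets depends on $\omega$ or $r$, which we now choose in turn. Given $\omega$, define for $f\in V$
$$\bar f(k,z)=\Big(\frac2q\Big)^{B}\sum_{\xi:\ \omega(\xi)=z}f(k,\xi)\,\mathbf 1_G(k,\xi).$$
This is linear in $f$, and $|\bar f|\le2^B\max_\Omega|f|$. Let $\mathcal C_I$ be the set of $z\in\{0,1\}^B$ that vanish outside the blocks of $I$, and let $|z|$ be the number of ones in $z$. The choice of $\omega$ relies on the hypercontractive inequality.

**Theorem 1 (Bonami (1970); see O'Donnell (2014), Theorem 9.21).** *If $p$ is a polynomial of degree at most $\delta$ in independent uniform random signs, and $u\ge2$, then $\mathbb E|p|^u\le(u-1)^{\delta u/2}(\mathbb E\,p^2)^{u/2}$.*

**Lemma 4.** *There is a labeling $\omega$ with the following properties.*

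*(a) For every shift $r$, the set $F(\omega,r)$ meets every $X_e$.*

*(b) The constant function $1$ satisfies $\bar1(k,z)\ge1/8$ for all $k\in\mathcal K_0$ and all $z$.*

*(c) Let $f\in V$ satisfy $|f|\le U$ on $\Omega$, and suppose that for each pair $(k,z)$ it is nonnegative or nonpositive on $\{(k,\xi):\omega(\xi)=z\}$. Let $k\in\mathcal K$ and $|I|\le3\lambda$, and suppose that $\Gamma=\max_{z\in\mathcal C_I}|\bar f(k,z)|\ge2^{-B}$. Then for every integer $\delta\ge0$, some polynomial of degree at most $\delta$ differs from $\bar f(k,\cdot)$ by at most $B^{\lambda-4\delta}\Gamma$ on $\mathcal C_I$.*

*Proof.* Let $E$ be a set of positions. Call a signed measure $\mu$ on $\{1,\dots,q\}^E$ *spread* if $\sum_{\xi:\,\xi_S=v}|\mu(\xi)|\le q^{-|S|/2}$ for all $S\subseteq E$ and all $v$. For $z\in\{0,1\}^E$ put
$$D_\mu(z)=2^{|E|}\mu\{\xi:\omega(\xi)=z\}=\sum_{S\subseteq E}\hat\mu(S)\prod_{i\in S}(1-2z_i),$$
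where $\hat\mu(S)=\sum_\xi\mu(\xi)\prod_{i\in S}(-1)^{\omega_i(\xi_i)}$.

Choose $\omega$ uniformly at random. Then $\hat\mu(S)$ is a multilinear polynomial of degree at most $|S|$ in the signs $(-1)^{\omega_i(v)}$, and its coefficients form the marginal of $\mu$ on $S$. If $\mu$ is spread, its second moment is therefore at most $q^{-|S|/2}$. For $S\ne\emptyset$, Theorem 1 with $u=B^2$ shows that
$$|\hat\mu(S)|\le(2Bq^{-1/4})^{|S|}\le B^{-5|S|} \tag{4}$$
except with probability $2^{-B^2}$. If (4) holds for all nonempty $S$, then the terms of $D_\mu$ with $|S|>\delta$ sum to at most $B^{-4\delta}/8$ in absolute value.

We use three kinds of spread measures.

1. For every $I$-cell $Z$ with $|I|\le3\lambda$, the measures $f\mathbf 1_G/|Z|$ on $Z$, where $f$ runs over a bounded basis of $V|_{G\cap Z}$.
2. For every fiber $Z$, the measure $\mathbf 1_G/|Z|$ on $Z$.
3. One measure for each $X_e$, obtained by the restriction argument of Göös et al. (2016). Take a fiber in which $X_e$ has density at least $1/(4s)$, and let $\xi$ be uniform on that part of $X_e$. Take an inclusion-maximal set $S$ such that $\Pr[\xi_S=v]\ge q^{-|S|/2}$ for some $v$. This probability is at most $4sq^{-|S|}$, so $|S|\le\lambda$. By maximality, the law of the other coordinates given $\xi_S=v$ is spread.

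There are $2^{O(B\log B)}$ pairs $(\mu,S)$ in all. We can therefore fix $\omega$ so that (4) holds for each of them.

The case $\delta=0$ for the second kind gives (b). For the third kind it gives $D_\mu>0$. Thus the values of $\omega(\xi)$ on $X_e$ include every $z$ with certain prescribed entries in at most $\lambda$ positions. Choose such a $z$ that has $2\lambda,3\lambda,\dots,3\lambda,\lambda$ ones on levels $0,1,\dots,H-1,H$ of every block. Each block then contributes zero to $\ell_r(k,z)$, whatever $k$ and $r$ are. This proves (a).

For (c), consider the $I$-cells $Z$ in the fiber of $k$ whose fixed coordinates are all labeled 0. Let $f_Z=D_\mu$ for $\mu=f\mathbf 1_G/|Z|$, viewed as a function on $\mathcal C_I$. On $\mathcal C_I$ we have $\bar f(k,\cdot)=\sum_Zw_Zf_Z$, with weights $w_Z\ge0$ of total at most $2^B$.

Let $\Gamma_Z=\mathbb E_Z[|f|\mathbf 1_G]$. By the sign assumption, $\Gamma_Z$ is the average of $|f_Z|$ over $\mathcal C_I$, and there is no cancellation in $\sum_Zw_Zf_Z(z)$. Hence $\sum_Zw_Z\Gamma_Z\le\Gamma$.

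Let $M_Z=\max_Z|f|\mathbf 1_G$. By (2), $M_Z^2\le\beta_1(M_Z\Gamma_Z+U^{-2})$, so $M_Z\le\beta_1(\Gamma_Z+1/U)$. Expanding $f$ in the bounded basis on $G\cap Z$ shows that $f_Z$ is within $sM_ZB^{-4\delta}$ of a polynomial of degree at most $\delta$. The total error is thus at most $s\beta_1B^{-4\delta}(\Gamma+2^B/U)$. Since $2^B/U\le2^{-B}\le\Gamma$, inequality (3) completes the proof. $\square$

Fix this $\omega$. We next choose the shift so that a new block can be placed at any scale from 0 to $K$, with a controlled loss in $|\bar f|$.

**Lemma 5.** *There are a shift $r$ and a nonempty set $\mathcal G\subseteq\mathcal K_0$ with the following property. Let $f\in V$ satisfy $|f|\le2^{-B}U$ on $\Omega$. Let $k\in\mathcal G$ and $|z|\le\lambda$, with $|\bar f(k,z)|\ge2^{-B}$. Then for every set $J$ of at most $3\lambda$ blocks and every $\sigma\in\{0,\dots,K\}$, there are $k'\in\mathcal G$ and a block $j\notin J$ such that*
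$$k'_J=k_J,\qquad k'_j-r_j=\sigma,\qquad|\bar f(k',z)|\ge2^{-\rho}|\bar f(k,z)| .$$

*Proof.* Let $V_z=\{\bar f(\cdot,z):f\in V\}$, a space of functions on $\mathcal K$. Apply Lemma 3 to $\mathcal K_0\subseteq\mathcal K$, pairing $V_z$ with the partition of $\mathcal K$ by the value of $k_J$, for all $|z|\le\lambda$ and $|J|\le3\lambda$. The resulting set $\mathcal G$ is nonempty. There are at most $(B+1)^\lambda$ choices of $z$, so by (3) the constant in (2) is some $\beta_2\le B^{2\lambda}$.

Fix $z$, $J$, $\sigma$ and a class $Z$ of the partition by $k_J$. Choose $\rho$ disjoint pairs of blocks outside $J$. Let $\mathsf E_j$ average a function on $Z$ over coordinate $j$, and let $\mathsf E_*$ average over the unpaired coordinates outside $J$. Define
$$\mathsf T=\mathsf E_*\prod_{\text{pairs }\{j,j'\}}\Big(\mathsf E_j\mathsf E_{j'}-\frac{\mathsf E_j+\mathsf E_{j'}}2\Big).$$
The averaging operators are commuting orthogonal projections, so each factor in the product has eigenvalues $0$ and $-1/2$. Consequently $\mathbb E_Z[(\mathsf T\psi)^2]\le2^{-2\rho}$ whenever $|\psi|\le1$.

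Choose $r$ uniformly from $\{0,\dots,15K-1\}^R$, and let $k^*\in Z$ have $k_j^*=r_j+\sigma$ for all $j\notin J$. The function $\mathsf T\psi$ depends only on the paired coordinates. On those, the law of $k^*$ has density at most $(16/15)^{2\rho}\le2^{\rho/2}$ relative to the uniform law. Hence
$$\Pr\big[\,|\mathsf T\psi(k^*)|>2^{-\rho/2}\,\big]\le2^{-\rho/2}.$$
Apply this to the functions $\psi=f_1f_2\mathbf 1_{\mathcal G}$, where $f_1,f_2$ run over a bounded basis of $V_z|_{\mathcal G\cap Z}$. By (1), there are $2^{O(\lambda^2)}$ choices of $(z,J,\sigma,Z,f_1,f_2)$. Since $\rho=\lambda^3$, we can fix $r$ so that none of these events occurs.

Now let $f,k,z,J,\sigma$ be as in the statement. Let $Z$ be the class of $k$, and put $\psi=\bar f(\cdot,z)^2\mathbf 1_{\mathcal G}$. Let $M=\max_Z\psi\ge2^{-2B}$, and let $M'$ be the maximum of $\psi$ over the points $k'\in Z$ with $k_j'=r_j+\sigma$ for some $j\notin J$. Expansion in the bounded basis gives $|\mathsf T\psi(k^*)|\le s^22^{-\rho/2}M$.

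Multiply out the product defining $\mathsf T$. One term gives $\mathbb E_Z\psi$. Every other term leaves some paired coordinate at its value $r_j+\sigma$, and the absolute values of their coefficients sum to less than $2^\rho$. Thus $\mathbb E_Z\psi\le2^\rho M'+s^22^{-\rho/2}M$. Since $|\bar f|\le U$, inequality (2) yields
$$M\le\beta_2\big(2^\rho M'+s^22^{-\rho/2}M+U^{-2}\big)\le\beta_22^\rho M'+M/2 .$$
Here we used $U^{-2}\le2^{-2B}M$ and $\log\beta_2=O(\lambda\log\lambda)$. It follows that $M'\ge2^{-2\rho}M$, and a point attaining $M'$ is the required $k'$. $\square$

The last ingredient is a version of the motivating example for polynomials. Its proof uses the symmetrization of Minsky and Papert (1969). It also uses Markov's inequality: a polynomial of degree at most $\delta$ that is bounded in absolute value by $M$ on an interval of length $l$ has derivative at most $2\delta^2M/l$ in absolute value there (see Cheney 1966).

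**Lemma 6.** *Fix $k$, $r$ and a set $I$ of blocks. Let $z\in\mathcal C_I$ have $v\le\lambda$ ones, at positions of scales $\sigma_1,\dots,\sigma_v$. Suppose that $I$ contains distinct blocks $j_0,\dots,j_v$ on which $z$ vanishes, and that $j_u$ has scale $\sigma_u$ for $u\ge1$. Let $\epsilon\ge0$, and let $p$ be a polynomial of degree at most $\delta=\lambda^4$ such that, for all $z'\in\mathcal C_I$,*
$$|p(z')|\le\Gamma,\qquad p(z')\le\epsilon\ \text{ if }\ell_r(k,z')=0,\qquad p(z')\ge-\epsilon\ \text{ if }\ell_r(k,z')\ne0 .$$
*Then $|p(z)|\le2\epsilon+3\epsilon'$, where $\epsilon'=2^{-H}B^{2\delta}\Gamma$.*

*Proof.* Consider integer vectors $w=(w_{u,a})$, indexed by $0\le u\le v$ and $0\le a\le H$, with entries in $[0,W]$. Let $\tilde p(w)$ be the average of $p$ over the points obtained from $z$ by placing $w_{u,a}$ ones on level $a$ of block $j_u$, for all $u$ and $a$. In particular $\tilde p(0)=p(z)$.

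We may take $p$ to be multilinear in the positions of $I$. It then has at most $(B+1)^\delta$ monomials, and by Möbius inversion its coefficients are at most $2^\delta\Gamma$ in absolute value. The average of a monomial is zero or a product of at most $\delta$ factors $(w_{u,a}-i)/(W-i)$ with $0\le i<\delta$. On the real box $\|w\|_\infty\le2W$, each factor is 1-Lipschitz and at most 3 in absolute value. So $\tilde p$ extends to a polynomial of degree at most $\delta$ with Lipschitz constant at most $\delta(6B+6)^\delta\Gamma\le B^{2\delta}\Gamma$ on this box. There,
$$|\tilde p(w)-\tilde p(w')|\le\epsilon'\qquad\text{whenever }\|w-w'\|_\infty\le2^{-H}. \tag{5}$$

For $0\le a<H$, put $\mathbf d_{u,a}=2\mathbf e_{u,a}+\mathbf e_{u,a+1}$ and $\gamma_a=\frac12(-\frac12)^a$. Then $\sum_a|\gamma_a|\le1$, and
$$\mathbf e_{u,0}=\sum_{a<H}\gamma_a\mathbf d_{u,a}+(-\tfrac12)^H\mathbf e_{u,H}. \tag{6}$$
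For $c$ in the box $[-1,T+1]^{(v+1)H}$, define
$$w(c)=\sum_{u\ge1}(\mathbf e_{u,0}+\mathbf e_{u,1})+\sum_{u\ge0}\sum_{a<H}c_{u,a}\mathbf d_{u,a},\qquad\Phi(c)=\tilde p(w(c)).$$
Let $M$ be the maximum of $|\Phi|$ on this box. By Markov's inequality, each partial derivative of $\Phi$ is at most $2\delta^2M/T$ in absolute value there.

Let $c$ be integral with entries in $[0,T]$. Both $w(c)$ and $w(c)+\mathbf e_{0,0}$ have entries in $[0,W]$. The vectors $\mathbf d_{u,a}$ contribute nothing to $\ell_r$, and $\mathbf e_{u,0}+\mathbf e_{u,1}$ cancels the $u$-th one of $z$. So the points counted by $w(c)$ have $\ell_r=0$, and those counted by $w(c)+\mathbf e_{0,0}$ have $\ell_r\ne0$. Hence $\Phi(c)\le\epsilon$ and $\tilde p(w(c)+\mathbf e_{0,0})\ge-\epsilon$. By (5), (6) and the derivative bound, the second inequality gives
$$\Phi(c)\ge-\epsilon-\epsilon'-2\delta^2M/T .$$
Every point of the box is within $\ell_1$-distance $(v+1)H$ of such a $c$. Therefore
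$$M\le\epsilon+\epsilon'+\big((v+1)H+1\big)\frac{2\delta^2M}T\le\epsilon+\epsilon'+\frac M2,$$
and $M\le2\epsilon+2\epsilon'$.

Finally, let $c_{0,a}=0$ for all $a$. For $u\ge1$, let $c_{u,0}=\gamma_0-1$ and $c_{u,a}=\gamma_a$ for $a\ge1$. By (6), $\|w(c)\|_\infty\le2^{-H}$. Thus $|\tilde p(0)|\le M+\epsilon'$ by (5). $\square$

**Theorem 2.** *There is a positive integer $C$ with the following property. Let $n$, $\theta\ge2$ and $s\ge4$ be integers with $n\ge(\log s)^C$ and $n\log\theta\le s$. There is a polytope $P$ with at most $n$ variables, at most $n$ inequalities, and integer data of absolute value at most $\theta$, such that every lift of $P$ of size at most $s$ has projected rank at least*
$$\frac{n^2\log\theta}{(\log s)^C}.$$
*The split rank of $P$ is at most $(\log s)^C$.*

*Proof.* The hypotheses give $s\ge n\ge2^C$, so $\lambda$ is large when $C$ is. In Lemma 1, let $\nu$ be the largest power of two not exceeding $n/\lambda^{C_0}$. Then
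$$\frac{n^2\log\theta}{256\lambda^{2C_0}}\le K\le n^2\log\theta\le s^2, \tag{7}$$
so (1) holds for large $C$. Let $P$ be the resulting polytope. Convexifying successively with respect to a set of 0-1 variables gives the convex hull of the points at which they are all integral (Balas et al. 1993). By Lemma 1(c), the split rank of $P$ is therefore at most $\lambda^{C_0}$.

Let $Q$ be a lift of size at most $s$ and projected rank $t$. Choose $\omega$ by Lemma 4, and $r$ and $\mathcal G$ by Lemma 5. The function $\varphi$ of Lemma 1(b) is nonnegative on $P_I$, and hence on $Q^{(t)}$. Apply Lemma 2 to the points $y(k,\xi)$, with $\Lambda=(4s)^t$. We obtain $h\in V$ with $h\le0$ on $F=F(\omega,r)$ and $h\ge1$ on $X\setminus F$.

The function $h+\Lambda$ is the sum of a nonnegative constant and nonnegative multiples of the slacks of $Q$. Each of these terms is at most $\Lambda$ on $F$. By Lemma 4(a), for each inequality $e$ there is a point of $F$ in $X_e$, and there the slack of $e$ is at least as large as anywhere on $\Omega$. So each term is at most $\Lambda$ on $\Omega$ as well, and
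$$|h|\le s\Lambda\quad\text{on }\Omega. \tag{8}$$

Let $\tau=\lfloor K/H\rfloor$, and suppose for a contradiction that
$$2^Bs\Lambda<2^\tau/8. \tag{9}$$
Then $|h|\le2^{-B}U$ on $\Omega$, so Lemma 4(c) and Lemma 5 apply to $h$. We prove by induction that for $i=0,\dots,\tau$ there are $k\in\mathcal G$ and $z$ such that

- $|z|\le\lambda$;
- every block containing a one of $z$ has scale in $[0,iH]$;
- $|\bar h(k,z)|\ge2^i/8$.

For $i=0$, apply Lemma 5 to $f=1$, $z=0$, $J=\emptyset$ and $\sigma=0$, as Lemma 4(b) permits. This gives $k\in\mathcal G$ with a block of scale 0. Let $z$ be a unit vector in that block. Then $\ell_r(k,z)\ne0$, so $\bar h(k,z)\ge\bar1(k,z)\ge1/8$.

Suppose that $(k,z)$ has been found for some $i<\tau$. The ones of $z$ have scales $\sigma_1,\dots,\sigma_v\in[0,(i+1)H]\subseteq[0,K]$. Put $\sigma_0=0$. Apply Lemma 5 with $\sigma=\sigma_0,\dots,\sigma_v$ in turn. Each time, let $J$ consist of the blocks containing a one of $z$ and the blocks already placed. The lemma remains applicable because $2^{-(\lambda+1)\rho}/8\ge2^{-B}$. We obtain $k'\in\mathcal G$ and distinct new blocks $j_0,\dots,j_v$ of scales $\sigma_0,\dots,\sigma_v$, with
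$$|\bar h(k',z)|\ge2^{-(\lambda+1)\rho}|\bar h(k,z)|. \tag{10}$$
Let $I$ consist of the new blocks and those containing a one of $z$. Then $|I|\le3\lambda$, and with respect to $k'$ all blocks of $I$ have scale in $[0,(i+1)H]$. Put $\Gamma=\max_{\mathcal C_I}|\bar h(k',\cdot)|\ge2^{-B}$.

Use Lemma 4(c) with $\delta=\lambda^4$ to approximate $\bar h(k',\cdot)$ on $\mathcal C_I$ within $\epsilon=B^{\lambda-4\delta}\Gamma$. The function $\bar h$ is nonpositive where $\ell_r=0$ and nonnegative elsewhere. So Lemma 6 applies to the approximating polynomial, with $2\Gamma$ in place of $\Gamma$. It gives
$$|\bar h(k',z)|\le\big(3B^{\lambda-4\delta}+6\cdot2^{-H}B^{2\delta}\big)\Gamma\le B^{-\lambda^4}\Gamma. \tag{11}$$

Let $z'$ maximize $|\bar h(k',z')|$ among the points of $\mathcal C_I$ with $|z'|\le\lambda$, and call the maximum $\Gamma'$. Use Lemma 4(c) again, now with degree $\lambda$ and error $B^{-3\lambda}\Gamma$. By Möbius inversion, the multilinear form of this polynomial has coefficients at most $2^\lambda(\Gamma'+B^{-3\lambda}\Gamma)$ in absolute value. Therefore
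$$\Gamma\le B^{-3\lambda}\Gamma+(2B+2)^\lambda(\Gamma'+B^{-3\lambda}\Gamma),$$
which gives $\Gamma\le2B^{2\lambda}\Gamma'$. Together with (10) and (11), this yields
$$\Gamma'\ge\tfrac12B^{\lambda^4-2\lambda}\,2^{-(\lambda+1)\lambda^3}\,|\bar h(k,z)|\ge2|\bar h(k,z)| .$$
So $(k',z')$ completes the induction step.

For $i=\tau$ we get $2^\tau/8\le\max|\bar h|\le2^Bs\Lambda$ from (8), contradicting (9). Thus (9) is false. Taking logarithms and using $K\ge B^2$, we obtain
$$t(\lambda+2)\ge\tau-B-\lambda-3\ge\frac K{2H}.$$
Hence $t\ge K/(3\lambda^6)$. By (7), the theorem follows when $C$ is large enough. $\square$

## 4. The Chvátal Rank with Few Variables or Small Coefficients

The two extreme cases of Theorem 2 give the results announced in the abstract. The input size $L$ is the length of the dense binary encoding of the system.

**Corollary 1.** *There is a family of polytopes with input size $L\to\infty$, with $(\log L)^{O(1)}$ variables and inequalities, and with split rank $(\log L)^{O(1)}$, for which every lift of size at most $L^{(\log L)/2}$ has Chvátal rank at least $L/(\log L)^{O(1)}$.*

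*Proof.* For a large integer $v$, take $\theta=2^{2^v}$, $s=2^{v^2}$ and $n=v^{2C}$. The number $\theta$ occurs as a coefficient in Lemma 1, so $2^v\le L=O(n^22^v)$. Hence $\log L=(1+o(1))v$ and $s\ge L^{(\log L)/2}$. Theorem 2 gives rank at least $n^22^v/v^{2C}=\Omega(L/(\log L)^{2C})$. $\square$

In particular, for no $\epsilon>0$ do all rational polytopes have compact lifts of rank at most $\operatorname{poly}(n,m)(\log\theta)^{1-\epsilon}$. The polynomial dependence on $\log\theta$ in the theorem of Cornuéjols and Patil (2024) is thus necessary for every method of adding integer variables.

**Corollary 2.** *For every sufficiently large power of two $n$, there is a polytope with at most $n$ variables, at most $n$ inequalities and data in $\{0,\pm1,\pm2\}$, for which every lift of size at most $n^{\log n}$ has Chvátal rank at least $n^2/(\log n)^{O(1)}$.*

*Proof.* Take $\theta=2$ and $s=n^{\log n}$ in Theorem 2. $\square$

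The polytopes in both corollaries have general integer variables, and their dimension grows with the input size. We make no claim about the 0-1 cube or about fixed dimension, and we have not tried to make $C$ small. In terms of $N=n^2\log(n\theta)$, our lower bound is $N$ up to a factor polylogarithmic in $s$, while binarization achieves $O(N^2)$. We leave this gap open.

## References

Balas E, Ceria S, Cornuéjols G (1993) A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming* 58:295–324.

Beigel R (1994) Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4:339–349.

Bhardwaj A, Narayanan V (2026) A polynomial bound on split rank. *arXiv preprint arXiv:2611.16231*.

Bodur M, Dash S, Günlük O (2017) Cutting planes from extended LP formulations. *Mathematical Programming* 161:159–192.

Bonami A (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20(2):335–402.

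Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA 2018*. arXiv:1712.02176.

Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63(4).

Cheney EW (1966) *Introduction to Approximation Theory* (McGraw-Hill).

Chvátal V (1973) Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics* 4(4):305–337.

Chvátal V, Cook W, Hartmann M (1989) On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications* 114:455–499.

Cornuéjols G, Patil V (2024) Reducing the Chvátal rank through binarization. *Operations Research Letters*.

Dash S, Günlük O, Hildebrand R (2018) Binary extended formulations of polyhedral mixed-integer sets. *Mathematical Programming* 170(1):207–236.

Del Pia A (2026) A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. *arXiv preprint arXiv:2609.32210*.

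Dunagan J, Vempala S (2004) Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68(2):335–373.

Eisenbrand F, Schulz AS (2003) Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica* 23:245–261.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2).

Göös M, Lovett S, Meka R, Watson T, Zuckerman D (2016) Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45(5):1835–1869.

Göös M, Pitassi T, Watson T (2020) Query-to-communication lifting for BPP. *SIAM Journal on Computing* 49(4).

Minsky M, Papert S (1969) *Perceptrons* (MIT Press).

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

Podolskii VV (2009) Perceptrons of large weight. *Problems of Information Transmission* 45(1):46–53.

Rothvoß T, Sanità L (2013) 0/1 polytopes with quadratic Chvátal rank. *Proceedings of IPCO 2013*, 349–361 (Springer).

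Schade J, Sinha M, Weltge S (2023) Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. *arXiv preprint arXiv:2308.16711*.

Sherstov AA (2011) The pattern matrix method. *SIAM Journal on Computing* 40(6):1969–2000.
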